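# Sparse Variational Gaussian Process Covariances as Error Bounds for the Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

In exact Gaussian process (GP) regression, the posterior variance is the squared worst-case error of kernel ridge regression. The mean of the sparse variational GP (SVGP) is the Nyström estimator, and we ask whether the SVGP covariance still bounds the error of that estimator. Direction by direction, it does so only in a degenerate case. In aggregate, it always does. For every kernel, design, noise level and set of inducing points, the Euclidean error at the training inputs under the GP model is stochastically smaller than the error the SVGP reports. Its credible balls therefore have at least nominal coverage at every level, however few inducing points are used. We then let the inducing points maximize the evidence lower bound, so that they depend on the responses. The guarantee can now fail, but the mean squared error never exceeds $5/4$ times the expected reported error, whatever the family of candidates. The constant $5/4$ is optimal. When the reported covariance has diverging effective rank, $\sqrt5/2$ is the exact threshold for inflating the credible radius.

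## 1. Introduction

Gaussian process regression (GPR) and kernel ridge regression (KRR) agree in two ways. The posterior mean is the KRR estimator, and the posterior variance is the squared worst-case error of that estimator over the unit ball of a reproducing kernel Hilbert space (RKHS) (Kanagawa et al., 2018). The second fact makes the variance an error bar for the prediction it accompanies.

For large data sets, the two methods are replaced by approximations built on $m$ inducing points: the Nyström method (Williams and Seeger, 2001) and the SVGP (Titsias, 2009). Wild, Kanagawa and Sejdinovic (2021) explained why the first agreement survives: the evidence lower bound (ELBO) contains the Nyström objective. They also expressed the SVGP variance through two worst-case errors. One belongs to noise-free interpolation at the inducing points. The other belongs to the Nyström estimator, but only for regression functions in the low-rank space. Neither accounts for the way the discarded part of the regression function enters the responses and is then fitted. It thus remains to be decided whether the second agreement survives, even as an inequality.

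Existing answers need an accurate approximation or special inducing variables. Burt et al. (2020) show that the sparse and exact moments are close once the Kullback–Leibler (KL) divergence is small. Vakili et al. (2022) obtain pointwise confidence intervals for inducing points independent of the noise, with a multiplier that grows with the spectral error of the Nyström matrix. For inducing variables built from Mercer eigenfunctions, Nieman et al. (2023) prove asymptotic frequentist coverage of credible balls, in general after inflation by a diverging factor. They observe that coverage does not require many inducing variables, and they study other inducing variables numerically. Travis and Ray (2023) treat pointwise intervals for a Brownian prior with eigenvector features. In the other direction, Wenger et al. (2022, 2024) point out that the SVGP can be overconfident, and they recover the worst-case identity by changing the method. Xun (2026) analyzes the KL divergence for inducing subspaces chosen after seeing the data and notes that the sparse variance can err in either direction, but does not address coverage.

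We study the unmodified SVGP, with an arbitrary kernel and any number of inducing points. The KL divergence may be arbitrarily large.

We begin with fixed inducing points. The extreme ratios of actual to reported variance turn out to be reciprocals, so the SVGP is overconfident in some direction unless it is calibrated in all of them (Section 3.1). Nevertheless, its Euclidean credible balls at the training inputs have at least nominal coverage under the GP model, at every level and without inflation (Section 3.2). The same argument gives a worst-case bound over the RKHS (Section 3.3).

We next consider inducing points that maximize the ELBO. A search over many candidates can overfit, so one might expect a loss that grows with $m$ or with the size of the search. We prove that the loss in mean square is at most a factor $5/4$ (Section 4.2). A single inducing point can already attain this factor in the limit (Section 4.3). The proof rests on the observation of Wild et al. (2021) that the responses enter the ELBO only through the Nyström objective. We also give a finite-sample coverage guarantee and a bound at test inputs (Sections 4.4 and 4.5).

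Section 2 collects the background, Sections 3 and 4 contain the results, and Section 5 discusses their scope. The longer proofs are in the appendix.

### 1.1 Notation

Let $k$ be a positive definite kernel on a set $\mathcal X$, with RKHS $\mathcal H_k$. The training inputs $X=(x_1,\dots,x_n)$ are fixed. We write $f_X=(f(x_i))_{i=1}^n$, $k_X(x)=(k(x_i,x))_{i=1}^n$ and $K=k_{XX}=(k(x_i,x_j))_{i,j}$, and similarly for other tuples of points. The Euclidean norm is $\|\cdot\|$, and $\|f\|_X:=\|f_X\|$.

For a matrix $A\succeq0$, the eigenvalues are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, and $\|A\|_{\rm op}=\lambda_1(A)$. The symbol $\xi$ denotes a standard Gaussian vector independent of the data. We write $U\le_{\rm st}V$ if $\mathbb P(U>r)\le\mathbb P(V>r)$ for all $r$.

## 2. Exact and Sparse Regression

This section recalls the estimators and defines the two notions of error that we compare.

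### 2.1 KRR and GPR

Unless stated otherwise, probabilities refer to the joint law of $F$ and $y$ in the model
$$
F\sim GP(0,k),\qquad y=F_X+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),\tag{1}
$$
where $\sigma>0$ and $\varepsilon$ is independent of $F$. The posterior mean, which is the KRR estimator, and the posterior covariance are
$$
\hat f(x)=k_X(x)^\top(K+\sigma^2I)^{-1}y,\qquad
\bar k(x,x')=k(x,x')-k_X(x)^\top(K+\sigma^2I)^{-1}k_X(x').
$$
The process $F-\hat f$ has law $GP(0,\bar k)$ and is independent of $y$. We put
$$
\bar H:=K(K+\sigma^2I)^{-1},\qquad \bar C:=\bar k_{XX}=\sigma^2\bar H .
$$

### 2.2 The Nyström and SVGP Approximations

Inducing points $Z=(z_1,\dots,z_m)$ are always assumed to have $k_{ZZ}$ invertible. Let $M$ be the span of the functions $k(\cdot,z_j)$, let $q(x,x')=k_Z(x)^\top k_{ZZ}^{-1}k_Z(x')$, and set
$$
Q:=q_{XX},\qquad R:=K-Q\succeq0,\qquad H:=Q(Q+\sigma^2I)^{-1},\qquad G:=I-H .
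$$
We add a subscript $Z$ when needed. The optimal SVGP posterior has mean and covariance
$$
\bar f_Z(x)=q_X(x)^\top(Q+\sigma^2I)^{-1}y,\qquad
k^*_Z(x,x')=k(x,x')-q_X(x)^\top(Q+\sigma^2I)^{-1}q_X(x').
$$
The mean is the Nyström estimator. It attains the minimum in
$$
J_Z(y):=\min_{f\in M}\big\{\sigma^{-2}\|y-f_X\|^2+\|f\|_{\mathcal H_k}^2\big\}=y^\top(Q+\sigma^2I)^{-1}y .\tag{2}
$$
The same formula holds for $\hat f$, with $\mathcal H_k$ and $K$ in place of $M$ and $Q$. The optimized ELBO $\mathcal L^*(Z)$ satisfies
$$
-2\mathcal L^*(Z)=J_Z(y)+\log\det(Q+\sigma^2I)+\sigma^{-2}\operatorname{tr}R+n\log2\pi .\tag{3}
$$
See Titsias (2009) and Wild et al. (2021) for these facts.

### 2.3 Actual and Reported Errors

Fix $Z$, and let $Lf=\sum_j a_jf(t_j)$ be a finite combination of point evaluations. Its reported variance and its actual mean squared error are
$$
k_Z^*(L):=\sum_{i,j}a_ia_jk_Z^*(t_i,t_j),\qquad e_Z(L):=\mathbb E(LF-L\bar f_Z)^2 .
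$$
Write $L\bar f_Z=w^\top y$ and $g=\sum_ja_jk(\cdot,t_j)$. Expanding the square gives
$$
e_Z(L)=\Big\|g-\sum_iw_ik(\cdot,x_i)\Big\|_{\mathcal H_k}^2+\sigma^2\|w\|^2 .\tag{4}
$$
By Cauchy–Schwarz, this equals the supremum of $(Lf-w^\top(f_X+\eta))^2$ over all functions and perturbations with $\|f\|_{\mathcal H_k}^2+\sigma^{-2}\|\eta\|^2\le1$. Thus $e_Z(L)$ is also the squared worst-case error of the Nyström estimator over the full RKHS.

At the training inputs, the error vector is $GF_X-H\varepsilon$. Since $GQ=\sigma^2H$, the reported covariance $C_Z:=(k^*_Z)_{XX}$ and the actual error covariance $E_Z$ are
$$
C_Z=\sigma^2H+R,\qquad E_Z=GKG+\sigma^2H^2=\sigma^2H+GRG .\tag{5}
$$
For $\alpha\in(0,1)$, let $r_\alpha(Z)$ be the smallest $r\ge0$ with $\mathbb P(\|C_Z^{1/2}\xi\|>r)\le\alpha$. The SVGP credible ball of level $1-\alpha$ is $\{f:\|f-\bar f_Z\|_X\le r_\alpha(Z)\}$. The exact radius $\bar r_\alpha$ is defined from $\bar C$ in the same way.

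## 3. Error Bounds for Fixed Inducing Points

We first compare the two errors one functional at a time, and then in aggregate.

### 3.1 Individual Predictions

**Proposition 1.** *Let $b:=\sigma^{-1}\|H^{1/2}RH^{1/2}\|_{\rm op}^{1/2}$ and $\chi:=(b+\sqrt{b^2+4})/2$. For every $L$,*
$$
\chi^{-2}\,k_Z^*(L)\le e_Z(L)\le\chi^2\,k_Z^*(L).
$$
*Each bound is attained by some $L$ supported on $X\cup Z$ with $k_Z^*(L)>0$. In particular, $e_Z(L)\le k_Z^*(L)$ for all $L$ if and only if $QR=0$, and in that case equality holds for all $L$.*

Appendix A.1 gives the proof. We have $\chi\le1+\|R\|_{\rm op}^{1/2}/\sigma$, so the proposition replaces the factor $2+\|R\|_{\rm op}^{1/2}/\sigma$ in the bias term of Vakili et al. (2022) by a smaller one.

The failure can occur at a single point. Take $n$ copies of one input $x$ and one inducing point $z$, with $k(x,x)=k(z,z)=1$ and $k(x,z)=1/2$. As $n\to\infty$, the reported variance at $z$ tends to zero. However, $\bar f_Z(z)\to2F(x)$ in mean square, so the actual mean squared error tends to $3$.

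### 3.2 Coverage of Credible Balls

Formula (5) gives $\operatorname{tr}E_Z\le\operatorname{tr}C_Z$ at once, but coverage depends on the whole spectrum. The next theorem supplies the comparison that is needed.

**Theorem 2.** *For every kernel $k$, inputs $X$, inducing points $Z$ and $\sigma>0$,*
$$
\prod_{i=1}^j\lambda_i(E_Z)\le\prod_{i=1}^j\lambda_i(C_Z),\qquad j=1,\dots,n,\tag{6}
$$
*and*
$$
\|F-\hat f\|_X\ \le_{\rm st}\ \|F-\bar f_Z\|_X\ \le_{\rm st}\ \|C_Z^{1/2}\xi\| .\tag{7}
$$
*Hence, for every $\alpha\in(0,1)$, we have $\bar r_\alpha\le r_\alpha(Z)$ and*
$$
\mathbb P\big(\|F-\bar f_Z\|_X\le r_\alpha(Z)\big)\ge1-\alpha .
$$

A poor choice of inducing points can therefore make the credible ball large, but cannot make it invalid. The proof, in Appendix A.2, uses the following lemma together with the fact that $G$ commutes with $H$.

**Lemma 3.** *Let $A,B\succeq0$, and let $0\prec T\preceq I$ commute with $A$. Then, for every $j$,*
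$$
\prod_{i=1}^j\lambda_i(A+TBT)\le\prod_{i=1}^j\lambda_i(A+B).
$$

Theorem 2 is specific to the Euclidean norm. For example, it has no analogue for simultaneous bands.

**Proposition 4.** *Let $|\cdot|$ be a norm on $\mathbb R^n$, $n\ge2$, such that $|E_Z^{1/2}\xi|\le_{\rm st}|C_Z^{1/2}\xi|$ for all $k,X,Z,\sigma$. Then $|\cdot|$ is a multiple of the Euclidean norm.*

*Proof.* Take the linear kernel on $\mathbb R^2$, the inducing point $(1,0)$, and inputs $x_i=(u_i,v_i)$ with $u\neq0$. Then $Q=uu^\top$ and $R=vv^\top$. Let $\Pi$ be the orthogonal projection onto $u^\perp$. As $\sigma\to0$, (5) gives $C_Z\to vv^\top$ and $E_Z\to\Pi vv^\top\Pi$. Taking expectations in the hypothesis yields $|\Pi v|\le|v|$.

If $v,v'$ are Euclidean unit vectors at angle $\theta\in(0,\pi/2)$, the choice $u=v-(\cos\theta)v'$ gives $(\cos\theta)|v'|\le|v|$. Now split any great-circle arc of length $\theta$ into $j$ equal pieces. Since $\cos^j(\theta/j)\to1$, the norm is constant on the unit sphere. ∎

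### 3.3 Worst-Case Error over the RKHS

The case $j=1$ of (6) is the worst-case statement sought in the introduction:
$$
\sup_{\|f\|_{\mathcal H_k}^2+\sigma^{-2}\|\eta\|^2\le1}\|f_X-H(f_X+\eta)\|^2=\|E_Z\|_{\rm op}\le\|C_Z\|_{\rm op}.
$$
For a fixed regression function, it leads to a bound that holds for all inducing points at once.

**Corollary 5.** *Let $y=(f_0)_X+\varepsilon$ with $f_0\in\mathcal H_k$ and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. With probability at least $1-\alpha$, simultaneously for all $m$ and all $Z$,*
$$
\|f_0-\bar f_Z\|_X\le r_\alpha(Z)+\|f_0\|_{\mathcal H_k}\|C_Z\|_{\rm op}^{1/2}.
$$

*Proof.* The error is $G(f_0)_X-H\varepsilon$. By (5) and (6),
$$
\|G(f_0)_X\|^2\le\|GKG\|_{\rm op}\|f_0\|_{\mathcal H_k}^2\le\|C_Z\|_{\rm op}\|f_0\|_{\mathcal H_k}^2 .
$$
Since $Q\preceq K$, we have $H^2\preceq H\preceq\bar H$, so $\|H\varepsilon\|\le\|\bar H^{1/2}\varepsilon\|$. The last variable does not involve $Z$ and has the law of $\|\bar C^{1/2}\xi\|$. With probability at least $1-\alpha$ it is at most $\bar r_\alpha$, and $\bar r_\alpha\le r_\alpha(Z)$ for every $Z$. ∎

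## 4. Error Bounds for Trained Inducing Points

We return to model (1) and let $Z$ depend on $y$. Corollary 5 does not settle this case, because GP sample paths typically lie outside the RKHS.

### 4.1 Training as a Penalized Nyström Problem

Arbitrary dependence on $y$ allows no universal bound. Take the linear kernel on $\mathbb R^n$, $x_i=\sqrt n\,e_i$ and $\sigma=1$, and let $Z$ be a basis of $y^\perp$. Then $\bar f_Z=0$, so the mean squared error is $n^2$, whereas $\operatorname{tr}C_Z<2n$. The form of (3) suggests the following restriction.

**Definition 6.** *A measurable rule $\hat Z=\hat Z(y)$ is **trained** if there are a family $\mathcal Z$ of tuples of inducing points and a function $c:\mathcal Z\to\mathbb R$, neither depending on $y$, such that for every $y$*
$$
\hat Z(y)\in\operatorname*{arg\,min}_{Z\in\mathcal Z}\ \{J_Z(y)+c(Z)\}.
$$

By (3), this includes ELBO maximization over any family. It also includes minimization of the Nyström objective itself, and maximization of the approximate marginal likelihood of Seeger et al. (2003). The family may be uncountable and may mix different values of $m$.

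Our proofs of bounds in the norm $\|\cdot\|_X$ use only that $0\preceq Q_Z\preceq K$. If the ELBO does not attain its supremum, they therefore apply to a maximizer over the compact closure of $\{Q_Z:Z\in\mathcal Z\}$.

### 4.2 The Factor 5/4

**Theorem 7.** *For every $k$, $X$, $\sigma$ and every trained rule $\hat Z$,*
$$
\mathbb E\|F-\bar f_{\hat Z}\|_X^2\ \le\ \mathbb E\operatorname{tr}C_{\hat Z}+\tfrac14\operatorname{tr}\bar C\ \le\ \tfrac54\,\mathbb E\operatorname{tr}C_{\hat Z}.\tag{8}
$$
*Moreover, for all $\rho,u>0$ and $\theta\in(0,1)$,*
$$
\mathbb P\Big(\|C_{\hat Z}\|_{\rm op}\le\rho\ \text{ and }\ \|F-\bar f_{\hat Z}\|_X^2>\frac{\operatorname{tr}C_{\hat Z}+\frac14\operatorname{tr}\bar C+4\rho u/\theta}{(1-\theta)^4}\Big)\le3e^{-u}.\tag{9}
$$

The trace $\operatorname{tr}C_{\hat Z}$ is the sum of the SVGP variances at the training inputs, so it is available at the usual cost $O(nm^2+m^3)$. Neither bound contains any measure of the size of $\mathcal Z$.

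The proof, in Appendix A.3, has two parts. The first is the deterministic inequality
$$
\|\hat f-\bar f_Z\|_X^2\le(\hat f-\bar f_Z)_X^\top\hat f_X+\tfrac{\sigma^2}{4}\|\hat f\|_{\mathcal H_k}^2 ,
$$
whose last term has mean $\frac14\operatorname{tr}\bar C$. The second controls the inner product. It uses the fact that the fitted values of a trained rule form the gradient of a convex function of $y$.

### 4.3 Optimality of the Constant

**Theorem 8.** *There is a sequence of problems with the linear kernel, compact $\mathcal X$, $\sigma=1$ and $m=1$, in which $\hat Z$ maximizes the ELBO over all of $\mathcal X$, such that*
$$
\frac{\|F-\bar f_{\hat Z}\|_X^2}{\operatorname{tr}C_{\hat Z}}\to\frac54\ \text{ in probability},\qquad
\frac{\mathbb E\|F-\bar f_{\hat Z}\|_X^2}{\mathbb E\operatorname{tr}C_{\hat Z}}\to\frac54 .
$$

In the construction of Appendix A.4, the inducing point aligns itself with the noise in many weakly informative observations. Fitting that noise displaces the prediction at one strongly informative input, and the reported variance misses the displacement.

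Together, Theorems 7 and 8 determine how much a trained credible ball must be inflated.

**Corollary 9.** *Consider a sequence of problems and trained rules. Suppose that there is a deterministic sequence $\rho>0$ with $\mathbb P(\|C_{\hat Z}\|_{\rm op}\le\rho)\to1$ and $\operatorname{tr}C_{\hat Z}/\rho\to\infty$ in probability. Then, for every $\alpha\in(0,1)$ and $\kappa>\sqrt5/2$,*
$$
\mathbb P\big(\|F-\bar f_{\hat Z}\|_X\le\kappa\,r_\alpha(\hat Z)\big)\to1 .
$$
*For the sequence of Theorem 8 the hypothesis holds, and this probability tends to $0$ for every $\kappa<\sqrt5/2$.*

*Proof.* For fixed $C\succeq0$, the variable $\|C^{1/2}\xi\|^2$ has mean $\operatorname{tr}C$ and variance at most $2\|C\|_{\rm op}\operatorname{tr}C$. By Chebyshev's inequality, $r_\alpha(\hat Z)^2/\operatorname{tr}C_{\hat Z}\to1$ in probability.

Choose $\theta$ with $\frac54(1-\theta)^{-4}<\kappa^2$. By (7), $\operatorname{tr}\bar C\le\operatorname{tr}C_Z$ for every $Z$. So (9) shows that the upper limit of the failure probability is at most $3e^{-u}$, for every $u$.

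Appendix A.4 verifies the hypothesis for the sequence of Theorem 8. The last claim then follows from that theorem. ∎

The hypothesis holds, for example, if $\|R_{\hat Z}\|_{\rm op}\le\sigma^2$ with probability tending to one and the effective dimension $\operatorname{tr}\bar H$ diverges. One can then take $\rho=2\sigma^2$, and enlarging the radius by 12% is asymptotically enough.

### 4.4 Coverage in Finite Samples

A larger inflation works with no condition on the spectrum. To cover the exact KRR estimator, no inflation is needed.

**Theorem 10.** *For every trained rule and every $\alpha\in(0,1)$,*
$$
\mathbb P\Big(\|\hat f-\bar f_{\hat Z}\|_X^2+\sigma^2\|\hat f-\bar f_{\hat Z}\|_{\mathcal H_k}^2\le r_\alpha(\hat Z)^2\Big)\ge1-\alpha
$$
*and*
$$
\mathbb P\big(\|F-\bar f_{\hat Z}\|_X\le2r_\alpha(\hat Z)\big)\ge(1-\alpha)^2 .
$$

The proof is in Appendix A.5. Wild et al. (2021) bound the squared RKHS distance for every $y$ by $2\sigma^{-4}\|y\|^2\operatorname{tr}R$. Under model (1), the first inequality controls this distance by the reported uncertainty alone, even after training.

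### 4.5 Error at Test Inputs

The mean square bound extends to a test distribution, under conditions that do not involve the inducing points. We assume here that all integrands are jointly measurable.

**Corollary 11.** *Let $P$ be a probability measure on $\mathcal X$. Suppose that $\delta\ge0$ satisfies $n\int\bar k(x,x)\,dP(x)\le(1+\delta)\operatorname{tr}\bar C$ and*
$$
n\|g\|_{L^2(P)}^2\le(1+\delta)\|g\|_X^2+\delta\sigma^2\|g\|_{\mathcal H_k}^2\qquad\text{for all }g\in\mathcal H_k .
$$
*Then every trained rule satisfies*
$$
\mathbb E\|F-\bar f_{\hat Z}\|_{L^2(P)}^2\le\Big(\frac54+2\delta\Big)\,\mathbb E\Big[\frac1n\sum_{i=1}^nk^*_{\hat Z}(x_i,x_i)\Big].
$$
*For fixed $Z$, the constant $5/4$ can be replaced by $1$.*

Appendix A.6 gives the proof. The first condition compares the exact posterior variance at training and test inputs. The second is the comparison of empirical and population covariance operators that is standard for inputs sampled from $P$ (e.g., Rudi et al., 2015).

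## 5. Conclusions

The SVGP covariance does not in general bound the error of individual Nyström predictions, but it always bounds their Euclidean error at the training inputs. Training the inducing points weakens this guarantee by a factor of at most $5/4$ in mean square, and no smaller constant is valid.

These results keep the kernel and noise variance fixed. Our frequentist statements require $f_0\in\mathcal H_k$, so they do not include the rougher regression functions treated by Nieman et al. (2023). Section 4 concerns exact optimizers over the candidate family, and does not cover greedy or local search. We do not know whether inflation by $\sqrt5/2$ gives nominal coverage in every finite problem.

## Appendix A. Proofs

Replacing $(k,F,y)$ by $(k/\sigma^2,F/\sigma,y/\sigma)$ preserves all the statements, so we take $\sigma=1$. Then $G=(I+Q)^{-1}$ and $\bar C=\bar H$.

### A.1 Proof of Proposition 1

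Let $\Phi_1$ and $\Phi_2$ be the restrictions of $f\mapsto f_X$ to $M$ and $M^\perp$. Then $Q=\Phi_1\Phi_1^*$ and $R=\Phi_2\Phi_2^*$. Put $S=(I+\Phi_1^*\Phi_1)^{-1}$ on $M$, and split the function $g$ in (4) as $g_1+g_2\in M\oplus M^\perp$.

The weights are $w=(I+Q)^{-1}\Phi_1g_1=\Phi_1Sg_1$. Hence
$$
g_1-\Phi_1^*w=Sg_1,\qquad \|Sg_1\|_{\mathcal H_k}^2+\|w\|^2=\langle g_1,Sg_1\rangle_{\mathcal H_k}.
$$
Set $u=S^{1/2}g_1$ and $B=\Phi_2^*\Phi_1S^{1/2}$. The definition of $k^*_Z$ and (4) give
$$
k_Z^*(L)=\|u\|_{\mathcal H_k}^2+\|g_2\|_{\mathcal H_k}^2,\qquad
e_Z(L)=\|u\|_{\mathcal H_k}^2+\|g_2-Bu\|_{\mathcal H_k}^2 .
$$
Since $BB^*=\Phi_2^*H\Phi_2$, the largest singular value of $B$ is $b$.

In singular vectors of $B$, the map $(u,g_2)\mapsto(u,g_2-Bu)$ is the direct sum of an identity and blocks
$$
\begin{pmatrix}1&0\\-b_j&1\end{pmatrix},
$$
where the $b_j$ are the nonzero singular values of $B$. Such a block has singular values $(\sqrt{b_j^2+4}\pm b_j)/2$. The extreme singular values of the map are therefore $\chi$ and $\chi^{-1}$.

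They are attained in $M\oplus\operatorname{ran}\Phi_2^*$, which is the span of $k(\cdot,t)$ for $t\in X\cup Z$. Finally, $b=0$ is equivalent to $HR=0$, and hence to $QR=0$. ∎

### A.2 Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* We combine complex interpolation with exterior powers, a standard route to log-majorization (see Sutter et al., 2017; Hiai et al., 2017). The $n\times2n$ matrix
$$
Y(z)=\big[\,A^{1/2},\ T^zB^{1/2}\,\big]
$$
is entire in $z$ and bounded on $\operatorname{Re}z\ge0$. For real $t$, the matrix $T^{it}$ is unitary and commutes with $A$, so
$$
Y(it)Y(it)^*=T^{it}(A+B)T^{-it}.
$$
On the imaginary axis, the squared operator norm of the exterior power $\wedge^jY(z)$ thus equals $\prod_{i\le j}\lambda_i(A+B)$.

Apply the Phragmén–Lindelöf principle to $z\mapsto u^*(\wedge^jY(z))v$ for unit vectors $u,v$. It shows that the same product bounds the squared norm at $z=1$. Since $Y(1)Y(1)^*=A+TBT$, the lemma follows. ∎

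*Proof of Theorem 2.* Inequality (6) is Lemma 3 with $(A,B,T)=(H,R,G)$.

For (7) we use a result of Yu (2011), which extends work of Bock et al. (1987) on gamma variables. Let $Y_i$ be i.i.d. positive variables such that $\log Y_i$ has a log-concave density. If $(\log a_i)$ is majorized by $(\log b_i)$, then $\sum_i a_iY_i\le_{\rm st}\sum_i b_iY_i$. This applies to $Y_i=\xi_i^2$, whose logarithm has density proportional to $\exp(x/2-e^x/2)$.

Suppose first that $R\succ0$, so that $a_i=\lambda_i(E_Z)$ and $b_i=\lambda_i(C_Z)$ are positive. Decrease $b_n$ until the full products agree, and call the resulting weights $b_i'$. By (6), $(\log a_i)$ is majorized by $(\log b'_i)$. Hence
$$
\sum_ia_i\xi_i^2\le_{\rm st}\sum_ib_i'\xi_i^2\le\sum_ib_i\xi_i^2 ,
$$
which is the second inequality of (7). For singular $R$, replace $R$ by $R+\eta I$ in $H+GRG$ and $H+R$, and let $\eta\downarrow0$. Stochastic order is preserved under weak limits.

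Since $F-\hat f$ is independent of $\hat f-\bar f_Z$, we have $\bar C\preceq E_Z$. Their eigenvalues are therefore ordered term by term, which gives the first inequality of (7). ∎

### A.3 Proof of Theorem 7

We may assume that $K$ is invertible. Indeed, $F_X$ and all fitted vectors lie in the range of $K$. The component of $y$ in $\ker K$ is independent of $F_X$ and of the other component, and it adds the same amount to every $J_Z(y)$. We condition on it and work in the range of $K$.

Define
$$
\Delta_Z:=\bar H-H_Z=(I+Q_Z)^{-1}-(I+K)^{-1},\qquad N_Z:=K^{1/2}\Delta_ZK^{1/2},\qquad D:=\operatorname{tr}\bar H .
$$
Then $0\preceq\Delta_Z\preceq\bar H\preceq I$, and $\hat Z(y)$ minimizes $y^\top\Delta_Zy+c(Z)$. Because a minimizer exists, $c$ is bounded below.

The matrix $\bar H+N_Z=K^{1/2}GK^{1/2}$ has the same eigenvalues as $G^{1/2}KG^{1/2}=H+G^{1/2}RG^{1/2}$. Taking traces, and applying Lemma 3 with $T=G^{1/2}$, we get
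$$
D+\operatorname{tr}N_Z\le\operatorname{tr}C_Z,\qquad \|\bar H+N_Z\|_{\rm op}\le\|C_Z\|_{\rm op}.\tag{10}
$$

From now on, $\Delta$, $N$ and $C$ without subscripts are evaluated at $\hat Z(y)$. Put
$$
d=\Delta y,\qquad \gamma=(I+K)^{-1}y,\qquad a=d^\top\bar Hy,\qquad v=\gamma^\top K\gamma,\qquad s=y^\top\Delta y .
$$
The error vector is $\zeta+d$, where $\zeta=(F-\hat f)_X\sim\mathcal N(0,\bar H)$ is independent of $y$. Also $K^{1/2}\gamma\sim\mathcal N(0,\bar H)$, so $v$ has the law of $\|\zeta\|^2$ and $\mathbb Ev=D$.

**Lemma 12.** *For every $y$,*
$$
\|d\|^2\le a+v/4,\qquad \|d\|^2\le s\le2a+v,\qquad d^\top K\bar Hd\le\|N\|_{\rm op}\,s .
$$

*Proof.* From $0\preceq\Delta\preceq\bar H$ we get $\Delta\bar H^{-1}\Delta\preceq\Delta$. Since $\bar H^{-1}=I+K^{-1}$ and $y=\bar Hy+\gamma$,
$$
\|d\|^2+d^\top K^{-1}d\le s=a+\gamma^\top d .
$$
The first claim now follows from $\gamma^\top d\le d^\top K^{-1}d+v/4$. The second follows from $\gamma^\top d\le\frac12d^\top K^{-1}d+\frac12v\le\frac12(s+v)$. For the third,
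$$
d^\top K\bar Hd\le y^\top\Delta K\Delta y\le\|\Delta^{1/2}K\Delta^{1/2}\|_{\rm op}\,s=\|N\|_{\rm op}\,s .\qquad∎
$$

The optimality of $\hat Z$ enters through the next lemma. Its infinitesimal form, as $t\to0$, is a Stein-type inequality related to the search degrees of freedom of Tibshirani (2015) and Mikkelsen and Hansen (2018).

**Lemma 13.** *Let $\rho>0$, $0<t<1/\rho$ and $\mathcal A=\{y:\|C\|_{\rm op}\le\rho\}$. Then*
$$
\mathbb E\Big[\mathbf 1_{\mathcal A}\,\det(I-tN)\exp\Big(ta-\frac{t^2}2d^\top K\bar Hd\Big)\Big]\le1 .
$$

*Proof.* Let $\mathcal Z_\rho=\{Z\in\mathcal Z:\|C_Z\|_{\rm op}\le\rho\}$, which we may assume is nonempty. For $Z\in\mathcal Z_\rho$, (10) gives
$$
\Gamma_Z:=(tK)^{-1}-\Delta_Z=(tK)^{-1/2}(I-tN_Z)(tK)^{-1/2}\succeq(1-t\rho)(tK)^{-1}.
$$
Consequently, the function
$$
\varphi(y):=\tfrac12\sup_{Z\in\mathcal Z_\rho}\{y^\top\Gamma_Zy-c(Z)\}
$$
is finite and strongly convex.

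We use two standard facts about such functions (McCann, 1997, Section 4; Ambrosio et al., 2008, Section 5.5). By Alexandrov's theorem, $\varphi$ has a second-order Taylor expansion at almost every point. By the area formula and the injectivity of $\nabla\varphi$, every Borel function $h\ge0$ satisfies
$$
\int h(\nabla\varphi(y))\det\nabla^2\varphi(y)\,dy\le\int h(x)\,dx .\tag{11}
$$

For $y\in\mathcal A$, the supremum defining $\varphi(y)$ is attained at $\hat Z(y)$. The corresponding quadratic lies below $\varphi$ everywhere and touches it at $y$. So, for almost every $y\in\mathcal A$,
$$
\nabla\varphi(y)=\Gamma_{\hat Z(y)}\,y,\qquad\nabla^2\varphi(y)\succeq\Gamma_{\hat Z(y)} .
$$

Let $p$ be the density of $y\sim\mathcal N(0,I+K)$. Apply (11) to the probability density $h(x)=\det(tK)\,p(tKx)$ and restrict the left side to $\mathcal A$. This yields
$$
\int_{\mathcal A}p(y-tKd)\det(I-tN)\,dy\le1 .
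$$
It remains to note that $p(y-tKd)=p(y)\exp(ta-\frac{t^2}2d^\top K\bar Hd)$. ∎

Now fix $\theta\in(0,1)$, and put $t=\theta/\rho$ and $\beta=1/(1-\theta)$. On $\mathcal A$ we have $\|N\|_{\rm op}\le\rho$, so $\log\det(I-tN)\ge-t\beta\operatorname{tr}N$. Lemmas 12 and 13 therefore give
$$
\mathbb E\big[\mathbf 1_{\mathcal A}\,e^{tW}\big]\le1,\qquad W:=(1-\theta)a-\frac\theta2v-\beta\operatorname{tr}N .\tag{12}
$$

*Proof of (8).* Take $\rho=\|K\|_{\rm op}$. Since $C_Z\preceq K$ for every $Z$, the event $\mathcal A$ is certain. Jensen's inequality in (12) gives $\mathbb EW\le0$, and letting $\theta\downarrow0$ gives
$$
\mathbb Ea\le\mathbb E\operatorname{tr}N .\tag{13}
$$
By independence, Lemma 12 and (10),
$$
\mathbb E\|\zeta+d\|^2=D+\mathbb E\|d\|^2\le D+\mathbb E\operatorname{tr}N+D/4\le\mathbb E\operatorname{tr}C+D/4 .
$$
The second inequality of (8) follows from $D\le\operatorname{tr}C$.

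*Proof of (9).* We may assume that $\mathcal Z_\rho$ is nonempty, so that $\|\bar H\|_{\rm op}\le\rho$ by (10). Let $h_j$ be the eigenvalues of $\bar H$, and let $x$ be a fixed vector with coordinates $x_j$ in its eigenbasis. Then
$$
\mathbb Ee^{t\|\zeta+x\|^2/2}=\prod_j(1-th_j)^{-1/2}\exp\Big(\frac{tx_j^2}{2(1-th_j)}\Big)\le\exp\Big(\frac{t\beta}2\big(D+\|x\|^2\big)\Big).\tag{14}
$$

Put $U=u/t=\rho u/\theta$. Apply Markov's inequality to (12), to (14) with $x=0$, and to (14) with $x=d$ conditionally on $y$. Outside an event of probability at most $3e^{-u}$, the following hold on $\mathcal A$:
$$
W\le U,\qquad v\le\beta D+2U,\qquad\|\zeta+d\|^2\le\beta(D+\|d\|^2)+2U .
$$
The first says that $a\le\beta^2\operatorname{tr}N+\beta U+(\beta-1)v/2$. Using Lemma 12, the inequality $2\beta-1\le\beta^2$, and then the second,
$$
\|d\|^2\le\beta^2\big(\operatorname{tr}N+U+v/4\big)\le\beta^3\big(\operatorname{tr}N+D/4+3U/2\big).
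$$
The third and (10) now give $\|\zeta+d\|^2\le\beta^4(\operatorname{tr}C+D/4+7U/2)$, which implies (9). ∎

### A.4 Proof of Theorem 8

Let $\nu\to\infty$ through the integers. We use the linear kernel on $\mathbb R\times\mathbb R^{\nu^8}$. The space $\mathcal X$ consists of the training inputs
$$
x_0=(\nu,0),\qquad x_i=(0,\nu^{-2}e_i)\quad(1\le i\le\nu^8),
$$
together with the sphere of points $z_u=(\nu^{-1},u)$, $\|u\|=1$.

Then $K=\operatorname{diag}(\nu^2,\nu^{-4},\dots,\nu^{-4})$. Since $\operatorname{tr}\bar C\le\operatorname{tr}C_Z$ and $C_Z\preceq K$, every $Z$ satisfies
$$
\frac{\nu^4}{1+\nu^{-4}}\le\operatorname{tr}C_Z\le\nu^4+\nu^2,\qquad\|C_Z\|_{\rm op}\le\nu^2 .\tag{15}
$$
In particular, the hypothesis of Corollary 9 holds with $\rho=\nu^2$.

Write $y=(y_0,y_+)$ and $F_X=(F_0,F_+)$. Both $y_0$ and $F_0$ are $O_P(\nu)$. By the law of large numbers, $\|y_+\|=(1+o_P(1))\nu^4$ and $\|F_+\|=(1+o_P(1))\nu^2$.

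For $m=1$, maximizing the ELBO amounts to maximizing
$$
\Psi(z)=y^\top H_zy+\operatorname{tr}Q_z-\log(1+\operatorname{tr}Q_z).
$$
At the training inputs,
$$
\Psi(x_0)\le y_0^2+\nu^2=O_P(\nu^2),\qquad \max_{i\ge1}\Psi(x_i)\le\nu^{-4}\big(1+\max_{i\ge1}y_i^2\big)=o_P(1).
$$
On the sphere, $k_X(z_u)=(1,\nu^{-2}u)$ and $k(z_u,z_u)=1+\nu^{-2}$. Hence $\operatorname{tr}Q_{z_u}$ does not depend on $u$, and
$$
y^\top H_{z_u}y=\frac{(y_0+\nu^{-2}u^\top y_+)^2}{2+\nu^{-2}+\nu^{-4}} .
$$
This is largest at $u=\operatorname{sign}(y_0)\,y_+/\|y_+\|$, where it equals $(\frac12+o_P(1))\nu^4$. The remaining part of $\Psi$ is nonnegative. So, with probability tending to one, this $z_u$ is the global maximizer.

On that event the fitted vector is $\mu\,(1,\nu^{-2}u)$, where
$$
|\mu|=\frac{|y_0|+\nu^{-2}\|y_+\|}{2+\nu^{-2}+\nu^{-4}}=\big(\tfrac12+o_P(1)\big)\nu^2 .
$$
Therefore
$$
\|F-\bar f_{\hat Z}\|_X^2=(F_0-\mu)^2+\|F_+-\mu\nu^{-2}u\|^2=\big(\tfrac14+1+o_P(1)\big)\nu^4 .
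$$
With (15), this proves the first limit. It also shows, by Fatou's lemma, that the ratio of expectations has lower limit at least $5/4$. The matching upper bound is (8). ∎

### A.5 Proof of Theorem 10

The KRR objective is quadratic with minimizer $\hat f$. Evaluating it at $\bar f_Z$ and using (2) gives the excess risk identity (Wild et al., 2021; Xun, 2026)
$$
y^\top\Delta_Zy=\|\hat f-\bar f_Z\|_X^2+\|\hat f-\bar f_Z\|_{\mathcal H_k}^2 .\tag{16}
$$
For fixed $Z$, this is a weighted sum of independent $\chi^2_1$ variables. The weights are the eigenvalues of $(I+K)\Delta_Z=RG$, which are those of $R^{1/2}GR^{1/2}\preceq R\preceq C_Z$. Hence
$$
\mathbb P\big(y^\top\Delta_Zy>r_\alpha(Z)^2\big)\le\alpha\qquad\text{for each }Z\in\mathcal Z .
$$

Define
$$
\psi(y)=\min_{Z\in\mathcal Z}\{y^\top\Delta_Zy+c(Z)\},\qquad\tau=\inf_{Z\in\mathcal Z}\{r_\alpha(Z)^2+c(Z)\}.
$$
For each $Z$, the preceding bound gives $\mathbb P(\psi(y)>r_\alpha(Z)^2+c(Z))\le\alpha$. Passing to a minimizing sequence for $\tau$ gives $\mathbb P(\psi(y)>\tau)\le\alpha$. On the complementary event,
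$$
y^\top\Delta_{\hat Z}y=\psi(y)-c(\hat Z)\le\tau-c(\hat Z)\le r_\alpha(\hat Z)^2 .
$$
This proves the first claim.

The event $\|F-\hat f\|_X\le\bar r_\alpha$ is independent of $y$ and has probability at least $1-\alpha$. Since $\bar r_\alpha\le r_\alpha(Z)$ for every $Z$, the second claim follows from the triangle inequality. ∎

### A.6 Proof of Corollary 11

The process $F-\hat f$ is centered and independent of $y$, and $\hat f-\bar f_{\hat Z}$ lies in $\mathcal H_k$. In the notation of Appendix A.3, the hypotheses and (16) give
$$
\begin{aligned}
n\,\mathbb E\|F-\bar f_{\hat Z}\|_{L^2(P)}^2
&=n\int\bar k(x,x)\,dP(x)+n\,\mathbb E\|\hat f-\bar f_{\hat Z}\|_{L^2(P)}^2\\
&\le\mathbb E\|F-\bar f_{\hat Z}\|_X^2+\delta\,(D+\mathbb Es).
\end{aligned}
$$
By Lemma 12, (13) and (10), we have $D+\mathbb Es\le2D+2\,\mathbb E\operatorname{tr}N\le2\,\mathbb E\operatorname{tr}C$. Now apply (8), or $\operatorname{tr}E_Z\le\operatorname{tr}C_Z$ when $Z$ is fixed. ∎
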